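# Tight Bounds on the Regular Languages of Sinusoidal Transformer Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Cholak and Pillay showed that transformer encoders recognize every language of the counting logic FOC[+;MOD], which has no order on positions. Their sinusoidal encodings have rational frequencies. The original irrational frequencies give every position its own vector, and might be expected to supply the missing order. We show that they supply very little of it. No encoder with these frequencies, of any depth and with any real weights, recognizes $0^*1^*$ or $\{0^n1^n\}$ with an inverse-polynomial margin. We then determine exactly which regular languages are recognized with such a margin when the frequencies are chosen freely, subject to a mild arithmetic condition. Membership may depend on counts, and on the order and neighborhoods of rare symbols and the two ends of the string, but on nothing else. The characterization is decidable, and it fails if the margin is dropped.

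## 1 Introduction

An unmasked transformer learns about order only through its positional encoding. Chiang, Cholak and Pillay (2023), henceforth CCP, proved that encoders with sinusoidal encodings can evaluate every sentence of FOC[+;MOD]. They also showed that this logic defines neither $\{0^n1^n\}$ nor $0^*1^*$, and asked for an exact characterization of encoders without a bound on precision.

For rational frequencies, the absence of order has a simple cause: the encoding is periodic. The encoding of Vaswani et al. (2017) is not. It keeps the first $n$ positions at distance $n^{-O(1)}$ from one another, and it yields all of logspace-uniform $\mathsf{TC}^0$ when padding and length-dependent weights are allowed (Li et al., 2026).

Here we ask how far irrational frequencies can raise CCP's lower bound when one set of weights serves all lengths. We keep their architecture, use exact arithmetic, and require the output to stay $n^{-O(1)}$ away from the decision threshold. We allow all *tame* frequencies (§3), which include the original ones, all algebraic ones, and almost all real ones.

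**Theorem 1.** *For a regular language $L$, the following are equivalent.*

1. *A transformer classifier with tame frequencies recognizes $L$ with polynomial margin.*
2. *$L$ satisfies the exchange law modulo some $m$.*
3. *$L$ is sketchable.*

*These conditions are decidable from a finite automaton for $L$.*

We define the last two conditions and state $2\Rightarrow3$ in §4, then prove $1\Rightarrow2$ in §5 and $3\Rightarrow1$ in §6. The main step is Theorem 3, which also applies to nonregular languages. It says that many symbols can be exchanged between two long runs while the output moves by less than any prescribed inverse polynomial.

Among regular languages, the resulting picture is

$$\mathsf{FOC}[+;\mathsf{MOD}]\ \subsetneq\ \text{sketchable}\ =\ \text{polynomial margin}\ \subsetneq\ \text{no margin requirement}.$$

## 2 Preliminaries

The indicator of a statement $\phi$ is $\mathbb I[\phi]$. Vectors and the torus $\mathbb T^r=\mathbb R^r/\mathbb Z^r$ carry the maximum norm, and $\|f\|$ is the supremum of $|f|$ on $\mathbb T^r$.

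For a language $L\subseteq\Sigma^*$, we write $x\equiv_L y$ if $sxt\in L\Leftrightarrow syt\in L$ for all $s,t$. If $L$ is regular, this congruence has finite index and is determined by finitely many pairs $(s,t)$.

## 3 Transformers

### 3.1 Classifiers

We use the model of CCP (§3), with real weights and real frequencies $\xi=(\xi_1,\dots,\xi_{d/2})$. The input $w=w_1\cdots w_n$ is preceded by $w_0=\texttt{CLS}$. Position $p$ starts with the vector $\mathrm{WE}(w_p)+\mathrm{PE}(p)$, where

$$\mathrm{PE}(p)=(\sin2\pi\xi_ip,\ \cos2\pi\xi_ip)_{i\le d/2}.$$

An attention head forms queries, keys and values linearly. On query $\mathbf q$ it returns

$$\frac{\sum_{p=0}^n e^{\mathbf q\cdot\mathbf k_p}\mathbf v_p}{\sum_{p=0}^n e^{\mathbf q\cdot\mathbf k_p}}.\tag{1}$$

Each layer applies several heads and then a position-wise ReLU network, both with residual connections. There is no masking or layer normalization. The output $T(w)$ is an affine function of the last vector at position 0, and $w$ is accepted iff $T(w)\ge0$.

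Activations are bounded independently of $w$. On bounded inputs, each layer is Lipschitz in the maximum norm, independently of $n$ (cf. Hahn, 2020).

### 3.2 Margins and frequencies

**Definition 1.** $T$ has *polynomial margin* if there is a $c$ such that $|T(w)|\ge(|w|+2)^{-c}$ for all $w$.

Such a classifier keeps its decisions when activations are rounded to $O(\log n)$ bits. The classifiers built by CCP have margin of order $1/n$.

**Definition 2.** The vector $\xi$ is *tame* if there are an integer $\tau$ and infinitely many integers $Q>0$ such that, for every integer vector $\lambda$ with $|\lambda|\le Q$, the distance from $\lambda\cdot\xi$ to $\mathbb Z$ is either $0$ or at least $Q^{-\tau}$.

Algebraic vectors are tame by Liouville's inequality, and almost all vectors are tame by the Borel–Cantelli lemma. For the original frequencies $10000^{-2i/d}/2\pi$, every nonzero such distance is $\Omega(|\lambda|^{-\tau})$ for some $\tau$ (Lee, 2026, Corollary 4), so they are tame too.

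## 4 Sketches and the Exchange Law

### 4.1 Examples

A sketch records counts, together with what happens near the ends of a string and near its rare symbols. The following languages are sketchable:

1. $(01)^*$ and PARITY, which depend only on how often each symbol occurs at even and odd positions.
2. $0^*10^*20^*$, which depends on the order of two rare symbols.
3. $(0\cup1)^*201(0\cup1)^*$, which depends on the neighborhood of a rare symbol.

The language $0^*1^*$ is not sketchable. Neither is $0^*21^*$, even though its boundary is marked.

### 4.2 Definitions

**Definition 3.** Fix $m,t\ge1$. The *color* of position $p\ge1$ is $(w_p,\ p\bmod m)$. The *anchors* are positions $1$ and $n$ and all positions whose color occurs at most $t$ times. A position is *visible* if it is within distance $t$ of an anchor. The *$(m,t)$-sketch* of $w$ consists of:

- the count of each color, both modulo $m$ and capped at $t+1$;
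- the string of colors, with each maximal invisible run replaced by $\square$.

A language is *sketchable* if, for some $m$ and $t$, membership depends only on the $(m,t)$-sketch.

**Definition 4.** $L$ satisfies the *exchange law modulo $m$* if

$$e\,u\,f\ \equiv_L\ e\,(e_1be_2)\,e\;u\;f\,(f_1af_2)\,f\tag{2}$$

whenever $a,b\in\Sigma$, the strings $e=e_1ae_2$ and $f=f_1bf_2$ satisfy $ee\equiv_Le$ and $ff\equiv_Lf$, and $m$ divides $|e|$, $|f|$, $|u|$ and $|e_1|-|f_1|$.

To decide whether the law holds for some modulus, compute $s\ge1$ such that $\Sigma^s$ and $\Sigma^{2s}$ meet the same $\equiv_L$-classes. We claim that it suffices to test modulus $s$, which is a finite check on classes and lengths modulo $s$.

Indeed, the law modulo $m$ implies the law modulo $ms$. Given an instance modulo $s$, replace $e_1,e_2,f_1,f_2,u$ by $ee_1,e_2e,ff_1,f_2f,eu$. This preserves both sides of (2) up to $\equiv_L$. Each new string has length at least $s$, so it can be lengthened by any multiple of $s$ within its class. This turns the instance into one modulo $ms$.

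### 4.3 Normal form

**Theorem 2.** *A regular language that satisfies the exchange law for some modulus is sketchable.*

*Proof.* See Appendix A. ∎

## 5 From Transformers to Sketches

The upper bound in Theorem 1 rests on the following indistinguishability result.

**Theorem 3.** *Let $T$ have tame frequencies. There is an $m\ge1$ such that, for every $c$ and every positive multiple $\ell$ of $m$, there are arbitrarily large $N$ and $k_0$ with the following property.*

*Suppose that $w$ has symbol $a$ at positions $p+i\ell$ and symbol $b\ne a$ at positions $p'+i\ell$ for $0\le i<N$, where $p\equiv p'\pmod m$. Then for every $k$ with $k_0\le k\le2k_0$, one can change $k$ of these $a$'s to $b$ and $k$ of these $b$'s to $a$ so that the resulting string $w'$ satisfies*

$$|T(w)-T(w')|\le N^{-c}.$$

We first exchange symbols whose encodings are close. This alone achieves only one fixed exponent $c$. We then move the displaced symbols so as to cancel the remaining error, one order at a time. All changes are made where the ReLUs are nearly linear. Lemma 6 ensures that this restricted region leaves enough freedom for the cancellation.

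### 5.1 Representing positions

Take a maximal set of frequencies that are rationally independent together with $1$, and divide them by a suitable integer. This gives $\beta\in\mathbb R^r$ and $m\ge1$ such that every $\xi_i$ lies in $\frac1m\mathbb Z+\sum_j\mathbb Z\beta_j$. If all frequencies are rational, use $r=1$ and $\beta=\sqrt2$.

On each residue class modulo $m$, we then have $\mathrm{PE}(p)=\Phi(p\beta)$ for a trigonometric polynomial $\Phi$ on $\mathbb T^r$. After increasing $\tau$, there are infinitely many $Q$ with

$$\operatorname{dist}(\lambda\cdot\beta,\mathbb Z)\ge Q^{-\tau}\qquad(0<|\lambda|\le Q).\tag{3}$$

Put $A=r+7$ and $A'=4A(r+\tau+1)$.

**Lemma 4.** *For infinitely many integers $P$, any $W=P^{A'}$ consecutive terms of the sequence $(i\ell\beta)_i$ come within $P^{-A}$ of every point of $\mathbb T^r$.*

*Proof.* Take a large $Q$ satisfying (3), and let $P=\lfloor Q^{1/(2A)}\rfloor$. Then $W\ge Q^{r+\tau+1}$. Rescale a fixed smooth bump to have integral 1 and radius $Q^{-1/2}\le P^{-A}$, centered at the given point. Its Fourier coefficients have modulus at most 1, and those with $|\lambda|>Q/\ell$ have total modulus $o(1)$.

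By (3), every other nonconstant character averages to $O(Q^\tau/W)$ over the $W$ terms. So the bump averages to $1+O(Q^{r+\tau}/W)+o(1)>0$. ∎

Fix an integer $C\ge2$ with $C>c(A'+r+6)$. Take a large $P$ from Lemma 4, and set

$$N=P^{r+6}W,\qquad k_0=P^{r+4},\qquad x_i=(p+i\ell)\beta,\qquad x_i'=(p'+i\ell)\beta.$$

It suffices to achieve $|T(w)-T(w')|=O(P^{-C})$. All asymptotic bounds in this section are uniform in $w$.

### 5.2 Hidden layers

For $\alpha\in\{a,b\}$ and $x\in\mathbb T^r$, the *probe* $(\alpha,x)$ is an extra token with input $\mathrm{WE}(\alpha)+\Phi(x)$. It attends to positions $0,\dots,n$ of $w$, and nothing attends to it. Thus $(a,x_i)$ has the activations of position $p+i\ell$, and $(b,x_i')$ has those of position $p'+i\ell$.

A *pattern* replaces each ReLU of the two probes by either the identity or zero, giving *frozen probes*. There are $O(1)$ patterns.

Frozen activations are built from $x$ by entire maps and by division by the denominators in (1), which we normalize by $n+1$. For real $x$, these denominators are $\Omega(1)$. It follows that frozen activations are holomorphic and uniformly bounded on a fixed complex strip around $\mathbb T^r$. To see this, induct on layers: a bound on one strip gives derivative bounds on a thinner one, so the next denominators stay away from zero on a still thinner one.

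In particular, frozen activations have uniformly bounded derivatives of each order.

**Lemma 5.** *There are a pattern, a set $X$ of at most $P^r$ points, and a closed set $E\subseteq\mathbb T^r$ of measure $\Omega(1)$ such that:*

- *every point of $E$ is within $1/P$ of $X$;*
- *within distance $P^{-3/2}$ of $X$, the activations of the frozen and true probes differ by $O(\delta)$, where $\delta=P^{-C-r-4}$.*

*Proof.* Cut the torus into cubes of side $1/P$. On each cube, approximate every ReLU input of every frozen probe within $\delta$ by a Taylor polynomial of bounded degree.

The product of the nonzero polynomials has bounded degree. Rescale the cube to unit size and the product to maximum modulus 1. Its gradient is then $O(1)$, by equivalence of norms. So it has no zero on some subcube, whose original side is $\Omega(1/P)$.

On this subcube, each frozen ReLU input is either always at least $-\delta$ or always at most $\delta$. Choose a pattern layer by layer, taking the identity in the first case and zero otherwise. By induction, its activations are within $O(\delta)$ of the true ones.

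Some pattern is chosen for $\Omega(P^r)$ cubes. Let $E$ be their union, and let $X$ consist of the centers of their subcubes. ∎

Fix this pattern. Fix also a ball, independent of $w$, containing all queries of positions and true probes. For a head and a real $\mathbf q$ in this ball, let $\varphi_\alpha(x)$ be either $e^{\mathbf q\cdot\mathbf k}$ or a fixed coordinate of $e^{\mathbf q\cdot\mathbf k}\mathbf v$, where $\mathbf k,\mathbf v$ belong to the frozen probe $(\alpha,x)$.

Let $\mathcal F$ be the convex hull of all the functions $\pm(\varphi_b-\varphi_a)$. These measure the effect of changing one symbol on the sums in (1). They too are uniformly bounded on a strip, so their Fourier coefficients decay exponentially.

**Lemma 6.** *For large $P$, every convex combination $G$ of translates $f(\cdot+y)$, with $f\in\mathcal F$ and $|y|\le1/P$, satisfies*

$$\|G\|\le P^{1/2}\Bigl(\sup_E|G|+P^{-C-3}\Bigr).$$

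*Proof.* See Appendix B. ∎

Analyticity in a strip would not suffice for this lemma. The proof uses the fact that, on a complex line, softmax creates only countably many singularities.

### 5.3 Canceling the error

For sets $S,S'\subseteq\{0,\dots,N-1\}$, write

$$\nu(f)=\sum_{i\in S}f(x_i)-\sum_{i\in S'}f(x_i').$$

**Lemma 7.** *There are $S,S'$ of size $k$, all of whose points lie within $P^{-3/2}$ of $X$, such that $|\nu(f)|=O(P^{-C})$ for all $f\in\mathcal F$.*

*Proof.* Let $K=\lceil\log^2P\rceil$, and let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $|\lambda|\le K$. It has dimension $P^{o(1)}$, and $\|\nabla g\|\le P^{o(1)}\|g\|$ on it.

Truncating a member of $\mathcal F$ to $\mathcal T$ changes it by less than any inverse power of $P$. So it suffices to bound $\nu$ on the closure $\mathcal G$ of the set of truncations, which is compact, convex and symmetric.

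*Differences.* By Lemma 4, choose $1\le h\le W$ and a representative $\eta$ of $h\ell\beta$ within $P^{-A}$ of

$$2P^{-2}\bigl(1,\ 2K+1,\ \dots,\ (2K+1)^{r-1}\bigr).$$

Then $P^{-2}\le|\lambda\cdot\eta|\le P^{-2+o(1)}$ whenever $0<|\lambda|\le K$. Define

$$D_0g=g-\textstyle\int g,\qquad D_{j+1}g(x)=D_jg(x+2^j\eta)-D_jg(x).$$

Comparing Fourier coefficients gives

$$\|D_{j+1}g\|=P^{-2+o(1)}\|D_jg\|\qquad(g\in\mathcal T,\ j<C).\tag{4}$$

For $j\ge1$ we have $D_jg(x)=\sum_{s<2^j}\varepsilon_sg(x+s\eta)$, where half the coefficients $\varepsilon_s$ are $+1$ and half are $-1$. This is the partition of Prouhet (1851).

Lemma 6 therefore applies to $2^{-j}D_jf$ for $f\in\mathcal F$ and $1\le j\le C$. Pass to truncations, and use

$$\sup_E|D_jg|\le\max_X|D_jg|+P^{-1+o(1)}\|D_jg\|.$$

After absorbing the last term, we obtain

$$\|D_jg\|\le2P^{1/2}\Bigl(\max_X|D_jg|+O(P^{-C-3})\Bigr)\qquad(g\in\mathcal G).\tag{5}$$

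*The initial sets.* A *switch* of order $j$ and sign $\pm$ at index $i$ consists of the indices $i+sh$ for $0\le s<2^j$. Initially $S$ contains the half with $\pm\varepsilon_s=-1$. *Flipping* the switch replaces this half by the other. This preserves $|S|$ and adds $\pm D_jg(x_i)$ to $\nu(g)$.

For each $x\in X$, each order $2\le j\le C$ and each sign, place $P^3$ switches with $x_i$ within $P^{-A}$ of $x$. These contribute $O(P^{r+3})$ elements to $S$. Add single indices with points within $P^{-A}$ of $X$ until $|S|=k$. By Lemma 4, each switch or single index fits in its own interval of $O(W)$ indices, so there is room to keep them disjoint.

Similarly, form $S'$ by giving each $i\in S$ a distinct partner $i'$ with $x_{i'}'$ within $P^{-A}$ of $x_i$. All these points, including both halves of each switch, lie within $P^{-3/2}$ of $X$. By (4),

$$|\nu(g)|\le kP^{-A+o(1)}\|D_0g\|\le\|D_1g\|.$$

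*Corrections.* We show that flipping switches of orders at most $j$ achieves

$$|\nu(g)|\le P^{o(1)}\|D_jg\|+O(P^{-C})\qquad(g\in\mathcal G).\tag{6}$$

We have just proved this for $j=1$. If it holds for some $j<C$, then (4) and (5) give

$$|\nu(g)|\le P^3\max_X|D_{j+1}g|+O(P^{-C}).$$

Apply the minimax theorem to $\mathcal G$ and the ball $\sum_{x\in X}|\gamma_x|\le P^3$. Since $\mathcal G$ is symmetric, it yields a single $\gamma$ in this ball with

$$\Bigl|\nu(g)+\sum_{x\in X}\gamma_xD_{j+1}g(x)\Bigr|=O(P^{-C})\qquad(g\in\mathcal G).$$

By Carathéodory's theorem in the dual of $\mathcal T$, we may assume that at most $\dim\mathcal T+1$ of the $\gamma_x$ are nonzero.

For each $x$, flip $\lfloor|\gamma_x|\rfloor$ of its switches of order $j+1$ with the sign of $\gamma_x$. Rounding costs at most $(\dim\mathcal T+1)\|D_{j+1}g\|$. The displacement of the switches from $X$ costs at most $P^{3-A+o(1)}\|D_{j+1}g\|$. This proves (6) for $j+1$.

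Finally, (4) gives $\|D_Cg\|\le P^{-2C+o(1)}$, so (6) for $j=C$ proves the lemma. ∎

### 5.4 Output layer

*Proof of Theorem 3.* Form $w'$ by changing the positions indexed by $S$ and $S'$. At each layer, define *predicted* activations as follows. An unchanged position keeps its activation on $w$. A changed position takes the activation of the true probe for its new symbol, still attending to $w$.

The prediction is exact at the input layer. By Lemmas 5 and 7, for every query that occurs, the sums in (1) over the predicted activations differ from those over the activations on $w$ by $O(P^{-C}+k\delta)=O(P^{-C})$. With the latter sums, the layer would produce exactly the next prediction.

Denominators are bounded below and layers are Lipschitz. By induction, the activations on $w'$ are within $O(P^{-C})$ of the prediction. Position 0 is unchanged, so $|T(w)-T(w')|=O(P^{-C})$. ∎

### 5.5 Consequences

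**Corollary 8.** *No classifier with tame frequencies recognizes $0^*1^*$, $\{0^n1^n\}$ or Dyck-1 with polynomial margin, even if inputs are padded with polynomially many blanks.*

*Proof.* Apply Theorem 3 with $\ell=m$ to $0^{mN}1^{mN}$. For Dyck-1, with $0$ opening and $1$ closing, apply it to the first and last runs of $(0^{mN}1^{mN})^2$. In each case $w$ is in the language and $w'$ is not. The padded length is $N^{O(1)}$ and $c$ is arbitrary, contradicting the margin. ∎

**Proposition 9.** *Condition 1 of Theorem 1 implies condition 2.*

*Proof.* Take $m$ from Theorem 3 and an instance of (2) with $a\ne b$. Put $Y=e(e_1be_2)e$ and $Z=f(f_1af_2)f$.

For each of the finitely many pairs $(s,t)$ that determine $\equiv_L$, apply Theorem 3 with $\ell=3|e||f|$ to

$$s\,e^{3|f|N}\,u\,f^{3|e|N}\,t.$$

Use the marked symbols in the second copy of $e$ or $f$ in each group of length $\ell$. For large $c$ and $N$, the margin forces $euf\equiv_LY^kuZ^k$ for both $k=k_0$ and $k=k_0+1$. Hence

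$$YuZ\equiv_LY(euf)Z\equiv_LY^{k_0+1}uZ^{k_0+1}\equiv_Leuf.\qquad∎$$

## 6 From Sketches to Transformers

One irrational frequency is enough to attain the upper bound.

**Theorem 10.** *If membership in $L$ depends only on the $(m,t)$-sketch, then $L$ is recognized with polynomial margin using the frequencies $0$, $1/m$ and $\sqrt2$.*

We first implement arithmetic, then locate and order the anchors, and finally reduce counts modulo $m$.

### 6.1 Arithmetic

Write $\hat n=n+2$. A *feature* is a real function $F(w,p)$ on nonempty strings with $|F|\le\hat n^{O(1)}$. It is *global* if it does not depend on $p$. It is *expressible* if, for every $c$, some encoder has coordinates $U,V$ such that

$$V\text{ is global},\qquad V\ge\hat n^{-O(1)},\qquad|U/V-F|\le\hat n^{-c}.$$

By rescaling, we may assume $|U|,V\le1$. Constants, symbol indicators and coordinates of PE are expressible. So is any feature that expressible features approximate within $\hat n^{-c}$ for every $c$.

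**Lemma 11.** *Expressible features are closed under addition, multiplication, ReLU, summation over positions, and division by a global feature that is at least $\hat n^{-O(1)}$.*

*Proof.* Encoders can be run side by side (CCP, §6.1), with frequency 0 supplying scratch coordinates. For global $V\in[0,1]$, averaging $\min(V,\mathbb I[p=0])$ gives $V/(n+1)$. Repeating this gives $\gamma=(2n+2)^{-j}$ for any fixed $j$.

For a coordinate $U$, let a head assign logit $\gamma U-1$ to position 0 and logit 0 elsewhere. Here $U$ comes from the query and $\gamma$ from the key. Its weight on position 0 is $\phi(\gamma U)$, where $\phi(y)=1/(1+ne^{1-y})$. We have $\phi''(0)=\Theta(1/n)$, and $\phi^{(4)}=O(1/n)$ on $[-1,1]$. Thus

$$\phi(\gamma U)+\phi(-\gamma U)-2\phi(0)=\kappa\bigl(U^2+O(\gamma^2)\bigr),\qquad\kappa=\phi''(0)\gamma^2.$$

Polarization gives products to any inverse-polynomial accuracy, with the common factor $\kappa\ge\hat n^{-O(1)}$. Global inputs give global outputs. The factor $\kappa$ cancels in $(U_1V_2+U_2V_1)/(V_1V_2)$ and $U_1U_2/(V_1V_2)$.

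For ReLU, use the pair $(\max(0,U),V)$. For summation, use the average of $U$ and $V/(n+1)$. For a reciprocal, use $V$ and the average of $U$. In each case, take the operands to sufficiently high accuracy. ∎

If the nonzero values of an expressible $F$ have modulus at least $\hat n^{-c}$, then

$$\mathbb I[F>0]=\min\bigl(1,\ \hat n^c\max(0,F)\bigr)$$

is expressible. So we can express colors and capped counts. We can also compare numbers $(i+j\sqrt2)/l$ with polynomially bounded integers $i,j,l$, since multiplying by the conjugate gives the required gap.

### 6.2 Ordering the anchors

Let $z=e^{2\pi\mathrm i\sqrt2}$, and let $x_p$ now denote $p\sqrt2$ minus the nearest integer. For $p\ge1$, its conjugate $\bar x_p$ in $\mathbb Z[\sqrt2]$ satisfies $|\bar x_p|\le4p$ and $|x_p\bar x_p|\ge1$. Hence

$$|x_p|\ge1/(4p),\qquad|z^p-1|\ge1/p.\tag{7}$$

**Lemma 12.** *Let $R$ be a set of at most $s$ positions, for constant $s$, with an expressible indicator. Then we can express the indicator of one element of $R$, or zero if $R$ is empty.*

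*Proof.* The numbers $y_p=\operatorname{Re}z^p$ are at least $\epsilon=1/(4n^2)$ apart, because $|y_p-y_{p'}|=\frac12|z^{p+p'}-1|\,|z^{p-p'}-1|$. Start with $\rho_p=\mathbb I[p\in R]$ and repeat $s$ times:

$$\theta\leftarrow\frac{\sum_p\rho_py_p}{\max(1,\sum_p\rho_p)},\qquad\rho_p\leftarrow\mathbb I[p\in R]\cdot\min\Bigl(1,\max\bigl(0,\,1-s(y_p-\theta)/\epsilon\bigr)\Bigr).$$

The element with the least $y_p$ always has weight 1. If the support has another element, and $y^*$ is its largest value, then $\theta\le y^*-\epsilon/s$. All values at least $y^*$ then receive weight zero. So the support reaches the least element alone, and stays there. ∎

By repeated selection, we obtain $z^p$ as a global feature for every position $p$ of rare color. We obtain $z^n$ from $z^{n+1}=1+(z-1)\sum_{p=0}^nz^p$. Multiplying by constants gives $z^s$ for every $s$ within distance $t$ of an anchor.

Given a global $z^s$ with $|s|=O(n)$, (7) lets each position $p$ test whether $|z^p-z^s|^2=0$. Summing tells us whether $0\le s\le n$, and the color at $s$ if there is one. Applying this test to $z^{s'-s}$ tells us whether two positions satisfy $s\le s'$. We can test $s'=s+1$ in the same way.

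These finitely many bits determine the second part of the sketch.

### 6.3 Counting modulo $m$

**Lemma 13.** *If $k$ is an expressible global integer with $0\le k\le n$, then $\mathbb I[k\equiv i\pmod m]$ is expressible for each fixed $i$.*

*Proof.* Below a fixed length, $k$ is bounded and direct comparisons suffice. We can test the length, so assume that $n$ is large.

We use two standard facts about $x_1,\dots,x_n$. An arc of length $y$ contains $ny+O(\log n)$ of them (Kuipers and Niederreiter, 1974, Ch. 2, Theorem 3.4). Also, every closed arc of length $9/n$ contains one, because $\sqrt2$ has a convergent with denominator between $n/3$ and $n$.

*Small angles.* Let $J=\{1\le p\le n:nx_p^4<1\}$. By the arcsine expansion, $x_p^4$ is a power series in $|z^p-1|^2$ with nonnegative coefficients. Truncating it and taking the minimum with $1/n$ approximates $\min(x_p^4,1/n)$ to any inverse-polynomial accuracy. Indeed, either the leading term is already at least $1/n$, or $|z^p-1|=O(n^{-1/4})$.

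A comparison now gives $\mathbb I[p\in J]$. The series for $\arcsin(\operatorname{Im}z^p)$ then gives $x_p\,\mathbb I[p\in J]$.

*Reducing the count.* The number $j$ of $p\in J$ with $4mn^2x_p^2<k$ is $\sqrt{k/m}+O(\log n)$. So $k'=k-mj^2-i$ is $O(\sqrt n\log n)$, and it remains to test whether $m\mid k'$.

*Finding a grid.* At most 37 of the points lie in $(0,9/n]$, and at least one does. Select one, $x_*$, by Lemma 12. Its norm $x_*\bar x_*$ is a nonzero integer of modulus at most 36.

Fix $\Lambda=36!\,(1+\sqrt2)^e$, with $e$ so large that $36|\bar\Lambda|<1/(2m)$. Then $v=\Lambda/x_*$ lies in $\mathbb Z[\sqrt2]$, and

$$\Lambda n/9\le v\le4\Lambda n,\qquad|\bar v\bar x_p|\le36|\bar\Lambda|.$$

Since $vx_p+\bar v\bar x_p$ is an integer, every $vx_p$ is at distance less than $1/(2m)$ from an integer.

We claim that $m\mid k'$ iff some $p\in J$ and some integer $|u|\le36\Lambda+1$ satisfy

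$$|vx_p-k'/m-u|<1/(2m).\tag{8}$$

If (8) holds, then $k'/m$ is at distance less than $1/m$ from an integer, so it is one. Conversely, suppose $m\mid k'$, and choose $x_p$ within $9/n$ of $k'/(mv)=O(n^{-1/2}\log n)$. Then $p\in J$ and $|vx_p-k'/m|\le36\Lambda$, so (8) holds for some such $u$.

After multiplication by $x_*$, condition (8) is a comparison of the kind allowed in §6.1. ∎

*Proof of Theorem 10.* We have expressed finitely many bits that determine the sketch. So the feature that equals $1$ on $L$ and $-1$ elsewhere is expressible. Its numerator $U$, taken with $c=1$, has the correct sign and polynomial margin. To handle the empty string, add a suitable multiple of $\max(0,2/(n+1)-1)$. ∎

The frequencies used are algebraic, hence tame. This completes Theorem 1.

## 7 Related Work

### 7.1 Upper bounds

Hahn (2020) showed that one symbol changes the output by $O(1/n)$. For $0^*1^*$, this rules out margins of larger order than $1/n$, whereas Corollary 8 rules out every inverse polynomial. The limitations proved by Kozachinskiy (2024), Kozachinskiy et al. (2026) and Hsu (2026) concern one layer. The $\mathsf{TC}^0$ bound of Merrill and Sabharwal (2023) holds at every depth, but excludes none of the languages in Corollary 8.

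The closest characterizations concern causal models at fixed precision. Jerad et al. (2026) treat periodic rotary and sinusoidal encodings, and Li et al. (2026) determine the regular languages for arbitrary rotary frequencies. Both use the finiteness of the set of activations. Lee (2026) treats exact arithmetic, using equidistribution and hypothetical queries like our probes to approximate long inputs by short ones. There the rate is fixed by the frequencies, whereas the exponent in Theorem 3 is arbitrary.

Our proof borrows several classical ideas. The rounding in Lemma 7 is in the style of Beck and Fiala (1981). Appendix B uses the standard potential-theoretic argument that countable sets are negligible (Ransford, 1995), and was suggested by Gonchar's (1972) link between fast rational approximation and single-valuedness. Separating rare from frequent symbols follows Amarilli and Paperman (2023).

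### 7.2 Lower bounds

Sälzer et al. (2025) obtain polynomial conditions on counts by repeated averaging. Lemma 11 combines this idea with the Taylor expansion of softmax, as used by Giannou et al. (2023). Chiang and Cholak (2022) and Kozachinskiy et al. (2026) recognize PARITY with encodings that have nonsinusoidal components. Li et al. (2026) use a Diophantine separation like (7) to identify positions, but decode them with length-dependent tables.

## 8 Discussion

### 8.1 Relationship with other language classes

Theorem 10 goes beyond CCP's lower bound. For example, $0^*10^*20^*$ is not definable in FOC[+;MOD], because a sentence cannot detect a swap of two positions that are congruent modulo all its moduli.

A symbol is *neutral* if inserting or deleting it never affects membership. With such a symbol, our class becomes the variety **ZG** of monoids whose group elements are central.

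**Proposition 14.** *A regular language with a neutral symbol is sketchable iff its syntactic monoid is in* **ZG**.

*Proof.* Amarilli and Paperman (2023, Claim 3.3 and Theorem 3.4) show that the monoid is in **ZG** iff, for some $m,t$, membership depends only on the following data: the symbol counts, modulo $m$ and capped at $t+1$, and the subsequence of symbols that occur at most $t$ times. The sketch determines these data.

Conversely, take two strings with the same data. Repad them to the same large length, placing nonneutral symbols at multiples of $m$, more than $2t+2$ from each other and from the ends. They then have the same sketch. ∎

For instance, no classifier as in Theorem 1 can tell whether the first nonblank symbol of its input is 0 or 1.

### 8.2 Transformer variants

The margin hypothesis cannot be removed.

**Proposition 15.** *Without a margin requirement, the frequencies $0$ and $1/(2\pi)$ suffice to recognize $0^*1^*$ and $\{0^n1^n\}$.*

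*Proof.* Let $R(Z)=Z+(Z-1)\sum_{w_p=0}Z^p$ and $z=e^{\mathrm i}$. If $w\in0^k1^*$, then $R(Z)=Z^{k+1}$, so $|R(z)|=1$.

Conversely, $z$ is transcendental, so $|R(z)|=1$ implies the identity $R(Z)R(1/Z)=1$. Thus $R$ is a monomial. Since $R(1)=1$ and $R(0)=0$, it is $Z^{k+1}$ for some $k\ge0$, and $w\in0^k1^*$.

ReLUs multiply bounded values by indicators exactly, so uniform attention computes $R(z)/(n+1)$ and $1/(n+1)$. Another head assigns logit $(|R(z)|^2-1)/(n+1)^2$ to position 0 and logit 0 elsewhere. Let $\alpha$ be its weight on position 0. The output $-|\alpha-1/(n+1)|$ is nonnegative exactly on $0^*1^*$. For $\{0^n1^n\}$, also subtract the absolute difference between the proportions of 0's and 1's. ∎

The choice of encoding matters as well. If PE includes $p/(n+1)$, then Lemma 11 recognizes $0^*1^*$ with polynomial margin, by testing whether the positions of the $k$ zeros sum to $k(k+1)/2$.

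Li et al. (2026, Open Problem 3) ask whether the encoding is immaterial at logarithmic precision when one set of weights serves all lengths. In the present architecture, with polynomial margin in place of logarithmic precision, this example and Corollary 8 separate sinusoidal from linear encodings, even with padding.

### 8.3 Next steps

Our upper bound applies to the original frequencies, but the matching construction chooses its own, so the exact class for each fixed $\xi$ is not determined here. We also have not covered frequencies that are not tame, or layer normalization. The square root in layer normalization creates branch points, which the proof of Lemma 6 does not allow.

## References

- Amarilli, A. and Paperman, C. (2023). Locality and centrality: the variety ZG. arXiv:2102.07724.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Chiang, D. and Cholak, P. (2022). Overcoming a theoretical limitation of self-attention. *ACL*.
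- Chiang, D., Cholak, P. and Pillay, A. (2023). Tighter bounds on the expressivity of transformer encoders. *ICML*.
- Giannou, A. et al. (2023). Looped transformers as programmable computers. *ICML*.
- Gonchar, A. A. (1972). A local condition of single-valuedness of analytic functions. *Mat. Sbornik* 89.
- Hahn, M. (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- Hsu, D. (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- Jerad, S., Svete, A., Li, J. and Cotterell, R. (2026). Disentangling the expressivity of RoPE. arXiv:2608.11909.
- Kozachinskiy, A. (2024). Lower bounds on transformers with infinite precision. arXiv:2412.20195.
- Kozachinskiy, A., Steifer, T. and Wałęga, P. (2026). Parity, sensitivity, and transformers. arXiv:2602.05896.
- Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.
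- Lee, B. (2026). Testing rates for rotary transformers. arXiv:2612.44736.
- Li, X., Sha, Z., Huang, S., Yang, X. and Zhou, Z. (2026). Rotary transformers recognize no new regular languages. arXiv:2612.47198.
- Merrill, W. and Sabharwal, A. (2023). A logic for expressing log-precision transformers. arXiv:2210.02671.
- Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* 33.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Sälzer, M., Köcher, C., Kozachinskiy, A., Zetzsche, G. and Lin, A. W. (2025). The counting power of transformers. arXiv:2505.11199.
- Vaswani, A. et al. (2017). Attention is all you need. *NeurIPS*.

## A Proof of Theorem 2

Assume the exchange law modulo $m$. A *block* is a string of length $m$, and a *word* is a concatenation of blocks. All factorizations of words respect blocks. Colors are taken modulo $m$, and $\#x$ is the vector of color counts of $x$.

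Choose $\omega\ge1$ such that $x^{2\omega}\equiv_Lx^\omega$ for all $x$. Write $x\approx y$ if $x\equiv_Ly$ and $\#x\equiv\#y\pmod\omega$. This congruence on words has a finite index $t_0$.

A *loop* is a nonempty word $e$ with $ee\approx e$. Every nonempty $x^\omega$ is a loop. Loops have counts divisible by $\omega$, so (2) holds for loops with $\approx$ in place of $\equiv_L$.

**Lemma 16.** *Let $e,g$ be loops and $i,j\ge1$. If words $x,y$ satisfy $|x|=i|e|$ and $\#x+\#y=i\#e+j\#g$, then $exe\,u\,gyg\approx eug$ for every word $u$.*

*Proof.* The conclusion holds for $(x,y)=(e^i,g^j)$. Every other such pair can be reached by repeatedly exchanging a symbol of the first word with one at a congruent position of the second. So suppose that it holds for $(x,y)$, and consider one exchange.

Put $X=exe$ and $Y=gyg$, and let $X',Y'$ be their versions after the exchange. By hypothesis, $X^kvY^k\approx evg$ for all words $v$ and all $k\ge1$. Applying (2) to the loops $X^\omega,Y^\omega$ gives

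$$eug\approx X^\omega uY^\omega\approx X^\omega X'\bigl(X^{2\omega-1}uY^{2\omega-1}\bigr)Y'Y^\omega\approx X'uY'.\qquad∎$$

Fix a set $B$ of colors, and let $\mathcal B$ be the set of words using only these colors. A loop in $\mathcal B$ is *full* if it uses all of them.

**Lemma 17.** *Let $g$ be a full loop and $x\in\mathcal B$.*

1. *If $\#x\equiv0\pmod\omega$, then $gxg\approx g$.*
2. *Let $e\in\mathcal B$ be a loop whose length divides $|x|$. Up to $\approx$, we may replace an occurrence of $e$ by $exe$, or the reverse, if we also replace a disjoint occurrence of $g$ by $gyg$ for a suitable $y\in\mathcal B$.*

*Proof.* Consider an integer vector supported on $B$ whose sums over the $m$ residue classes are equal. After adding a large multiple of $\#g$, it is the count vector of a word in $\mathcal B$.

In particular, there is $x^*\in\mathcal B$ with $\#x+\#x^*\in\mathbb N\#g$. Lemma 16, with both loops equal to $g$ and the pair $(xgx^*,g)$, gives $(gxg)(gx^*g)\approx g$. So the classes of $g\mathcal Bg$ form a group with identity $g$.

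The same $x^*$ works for every word of $\mathcal B$ with counts in $\#x+\mathbb Z\#g$. Hence the class of $gxg$ depends only on this coset.

For part 1, choose $z\in\mathcal B$ with $\#z\in\#x/\omega+\mathbb Z\#g$. Then $gxg\approx(gzg)^\omega$. This is an idempotent of the group, so it is the identity.

For part 2, we may assume $|x|=i|e|$ with $i\ge1$. Choose $y\in\mathcal B$ with $\#y=i\#e+j\#g-\#x$ for a large $j$. Apply Lemma 16, whose hypotheses are symmetric in the two loops. The reverse replacement uses the inverse of $gyg$. ∎

Put $M=m\omega\,t_0!$.

**Lemma 18.** *Let $w=u_0x_1u_1\cdots x_su_s$ and $w'=u_0x_1'u_1\cdots x_s'u_s$ be words with $\#w\equiv\#w'\pmod\omega$. Suppose that:*

- *$x_i,x_i'\in\mathcal B$ have at least $2t_0$ blocks, the same first and last $t_0$ blocks, and the same length modulo $M$;*
- *each color of $B$ occurs in at least $3t_0$ blocks of some $x_i$, and likewise of some $x_j'$.*

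*Then $w\approx w'$.*

*Proof.* Assume $s\ge1$. Among $t_0+1$ distinct prefixes of a word, two are equivalent, say $v\approx vz$. Any power of $z$ may then be inserted after $v$.

Apply this separately to the first and last $t_0$ blocks of each $x_i$ and $x_i'$. We obtain

$$x_i\approx v_ie_iy_if_iv_i',\qquad x_i'\approx v_ie_iy_i'f_iv_i',$$

where $e_i,f_i\in\mathcal B$ are loops of length $M$ and $|y_i|\equiv|y_i'|\pmod M$.

*Creating a full loop.* Replace $e_1$ by $e_1e_1$, and call the first copy $g$. Process the colors of $B$ in a fixed order. The current color occurs in at least $t_0$ blocks of some $y_i$. The prefix argument therefore inserts into $y_i$ a loop $f\in\mathcal B$ that contains this color and has length divisible by $M$.

Exchange an occurrence of this color in $f$ with the symbol of the same residue in the first block of $g$, obtaining $g'$ and $f'$. By repeated use of Lemma 16, replace $g$ by $(gg'g)^\omega$ and $f$ by $(ff'f)^\omega$.

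The new $g$ contains the current color and all its old ones. It depends only on that color and the old $g$. So this procedure creates the same full loop $g$ in $w$ and $w'$. It keeps $y_i,y_i'$ in $\mathcal B$ and preserves their lengths modulo $M$.

*Rewriting the interiors.* For each $i$, choose $z\in\mathcal B$ such that $M$ divides $|y_iz|$. Two uses of Lemma 17(2) give

$$e_iy_if_i\ \longrightarrow\ e_iy_if_i\,z\,e_iy_i'f_i\ \longrightarrow\ e_iy_i'f_i.$$

The two words now agree, except that one has $gxg$, for some $x\in\mathcal B$, where the other has $g$. Their counts agree modulo $\omega$, so Lemma 17(1) finishes the proof. ∎

*Proof of Theorem 2.* Let $K=m|\Sigma|$, $\Lambda=7t_0K$ and $t=\Lambda^{K+1}$. Take $w,w'$ with the same $(M,t)$-sketch. For colors modulo $m$, their counts agree modulo $\omega$ and when capped at $t+1$.

There are $K$ colors, so for some $\theta\in\{1,\Lambda,\dots,\Lambda^K\}$ no count lies in $(\theta,\Lambda\theta]$. Let $B$ contain the colors with counts above $\Lambda\theta$. Positions of all other colors are anchors.

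Remove the final incomplete block, which is the same in both strings. In each string, at most $K\theta$ blocks contain a color outside $B$. They cut the rest into at most $K\theta+1$ factors in $\mathcal B$. Let the $x_i$ and $x_i'$ be those factors with at least $2t_0$ blocks.

Every invisible position lies in such a factor, outside its first and last $t_0$ blocks. So the sketch determines the $u_i$, these end blocks, and the lengths modulo $M$.

Each color of $B$ occurs at least $\Lambda\theta-K\theta\ge3t_0(K\theta+1)$ times in the factors, and at most once per block. It therefore occurs in at least $3t_0$ blocks of one factor. Lemma 18 applies, and restoring the final block gives $w\equiv_Lw'$. ∎

## B Proof of Lemma 6

Suppose that the lemma fails along a sequence $P\to\infty$, each term having its own string, pattern, set $E$ and function $G$. Put

$$t=\sup_E|G|+P^{-C-3},$$

and choose $x_P\in[0,1]^r$ with $|G(x_P)|>P^{1/2}t$. Since $G$ is uniformly bounded, $t<1$ for large $P$.

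**Restricting to a line.** Lift $E$ periodically to $\mathbb R^r$, and let $R=\sqrt r$. The Euclidean ball of radius $R$ about $x_P$ contains a fundamental domain. By polar coordinates, there is a Euclidean unit vector $u_P$ such that the compact set

$$I_P=\{s\in[0,R]:x_P+su_P\in E\}$$

has measure at least a constant $\rho>0$. The function $g_P(z)=G(x_P+zu_P)$ has modulus at most $t$ on $I_P$.

**Continuing analytically.** Pass to a subsequence on which the pattern, the symbols $a,b$ and the residue class are constant, and $x_P\to x$ and $u_P\to u$.

The normalized numerators and denominators in (1) are entire functions of $\mathbf q$, locally bounded uniformly in $w$. By Montel's theorem, we may assume that they converge locally uniformly. The limiting denominators are positive on real queries.

Evaluate the frozen probes at $x+zu$ using these limits. Start with the domain $\mathbb C$, and at each layer remove the zeros of its denominators. Inductively, the current domain is open, contains $\mathbb R$ and has countable complement, so it is connected. The next denominators are holomorphic there and positive on $\mathbb R$. Their zeros therefore form a countable, relatively closed set that misses $\mathbb R$.

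Let $\Omega$ be the final domain. On each compact subset of $\Omega$, induction on layers shows that the frozen activations at $x_P+y+zu_P$ converge to the limiting ones, uniformly for $|y|\le1/P$. Hence, for large $P$, the formula for $g_P$ is holomorphic near that compact set and bounded there independently of $P$.

**A barrier.** Enumerate the closed countable set $\mathbb C\setminus\Omega$ as $\zeta_1,\zeta_2,\dots$, a list that may be finite or empty. Its points are at distance at least some $c_0>0$ from $[0,R]$. Define

$$V(z)=\sum_j2^{-j}\log|1-z/\zeta_j|,\qquad U_P(z)=\frac1{|I_P|}\int_{I_P}\log|z-s|\,ds.$$

The function $V$ is upper semicontinuous, harmonic on $\Omega$, and $-\infty$ outside $\Omega$. It satisfies $V(z)\le\log(1+|z|/c_0)$.

The function $U_P$ is continuous and is harmonic off $I_P$. It satisfies $-2/\rho\le U_P(z)\le\log(R+|z|)$ everywhere, and $U_P(z)\ge\log(|z|/2)$ for $|z|\ge2R$.

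Put $\Psi_P=V-2U_P$. There is a constant $c_1$ such that $|\Psi_P|\le c_1$ on $[0,R]$ for all $P$. Choose $H>c_1$ so large that

$$\frac{2c_1}{H+c_1}\le\frac1{4(C+3)}.$$

The open set $D_P=\{z\in\Omega:\Psi_P(z)>-H\}$ contains $[0,R]$. By the bounds above, it lies in a fixed closed disk and in the closed set $\{V\ge-H-4/\rho\}$. So all the $D_P$ lie in one compact subset of $\Omega$. On that set, $|g_P|\le c_2$ for large $P$, for some constant $c_2\ge1$.

The function

$$\log|g_P|-\log c_2+\frac{\Psi_P+H}{H+c_1}\log\frac1t$$

is subharmonic on $D_P\setminus I_P$. It is nonpositive on $\partial D_P$, where $\Psi_P=-H$. It is also nonpositive on $I_P$, where $|g_P|\le t$ and $\Psi_P\le c_1$. By the maximum principle, it is nonpositive at $0$. Since $t\ge P^{-C-3}$, this gives

$$|g_P(0)|\le c_2\,t^{(H-c_1)/(H+c_1)}\le c_2P^{1/4}t.$$

For large $P$, this contradicts $|g_P(0)|>P^{1/2}t$. ∎
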